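# Variance reduced Shapley value estimation without knowing the variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley values are computed by sampling, so their variance determines how reproducible the resulting prices are. Wu, Jia, Lin, Huang and Chang identified the smallest variance attainable by stratifying marginal contributions by coalition size. Their optimal allocation requires the unknown stratum variances. We give an unbiased estimator that needs neither these variances nor any range or moment assumption, and compare it with their optimum at the same expected number of utility evaluations, above a polynomial threshold. If the stratum variances are non-increasing, both the largest and the total variance over the $n$ data points are at most $4/5$ of their values at that optimum. On arbitrary games they are within a factor $\ln n+O(1)$. For the largest variance, this factor is optimal among unbiased estimators, including its leading constant.

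## 1 Introduction

When several owners contribute training data to a model, a market needs a rule for paying them. Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019) pays each data point its Shapley value in the game whose utility is model performance. Each evaluation of this utility requires training a model, so the values are estimated from a sample. Two parties who repeat the computation will agree only if the variance is small.

Wu et al. (2022) address this with variance reduced data Shapley (VRDS), which stratifies marginal contributions by coalition size. Their main theorem shows that the best allocation is proportional to the stratum standard deviations and is never worse than permutation sampling. We call the resulting variance the *oracle variance*, since these standard deviations are unknown. Their algorithm substitutes a prescribed non-increasing function of the coalition size, and the theorem does not cover that substitution.

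A pilot sample does not close this gap. Almost all of a stratum's variance may come from a few coalitions, for example those on which training fails, and a pilot will miss them. This raises two questions. *Can the oracle variance be matched with no knowledge of the utility or its tails? Where it cannot, what is the exact loss?*

We answer both for polynomial budgets above a threshold. The key fact is that the marginal contributions of all players are differences of one function. An unusually large difference requires an unusual value at one of its two ends, so a single evaluation tests for rare large contributions of many players at once. Our estimator, *screened VRDS*, collects these contributions by screening. The remaining contributions have a known bound, and their allocation can be learned.

Section 2 reviews earlier work and lists our contributions. Section 3 defines the benchmark. Section 4 presents the estimator and its analysis, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

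## 2 Related Work and Contribution

Optimal allocation goes back to Neyman (1934). For Shapley values, Maleki et al. (2013) allocate by range bounds, Castro et al. (2017) use pilot estimates, and Burgess and Chapman (2021) use an empirical Bernstein inequality for bounded contributions. For general strata, Étoré and Jourdain (2010) and Morikawa et al. (2026) attain the oracle variance asymptotically on a fixed problem. Carpentier et al. (2015) prove an additive regret bound $\mathrm{poly}(n)\tilde O(m^{-7/6})$ for $m$ samples from $n$ sub-Gaussian strata. None of these results bounds the ratio to the oracle variance uniformly over games.

A second line of work reuses each utility value for all players (Kolpaczki et al., 2024; Li and Yu, 2024; Witter et al., 2025). Li et al. (2026) reach $\ell_2$ error $\epsilon$ with $O(n\|U\|_\infty^2\epsilon^{-2}\log(1/\delta))$ evaluations. Liu et al. (2026) describe the leading error of such methods through a sampling law and a surrogate utility, and optimize both. These guarantees involve the range of the utility or a regression residual. They can be much better than the oracle variance on some games, but Theorem 5.2 shows that this design can also be polynomially worse.

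We borrow several ideas.

- Inspecting the neighbours of an unusual unit comes from adaptive cluster sampling (Thompson, 1990), and our weights are inverse inclusion probabilities (Horvitz and Thompson, 1952).
- Stern and Tettenhorst (2019) treat marginal contributions as a graph gradient.
- Kolpaczki et al. (2025), among others, share one coalition among many marginal contributions.
- Padding a sample with a worst-case observation and invoking exchangeability is familiar from conformal risk control (Angelopoulos et al., 2024).

Our contributions are the following.

- We prove a finite-sample oracle inequality for every real-valued game (Theorem 4.1). To our knowledge it is the first such result without a tail condition.
- For non-increasing stratum variances, the situation that motivates VRDS, we reach $4/5$ of the oracle variance without knowing the variances. The factor approaches $1/2$ at larger polynomial budgets (Theorem 4.2).
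- For arbitrary games, we show that the best unbiased estimator loses exactly a factor $\ln n+O(1)$ in the largest variance. Every unbiased estimator that treats the players separately loses $\Omega(n)$ (Theorem 5.1 and Corollary 5.1).

## 3 Preliminaries

### 3.1 Shapley Value

Let $N=\{1,\dots,n\}$ with $n\ge7$. A game is any function $U:2^N\to\mathbb R$ with $U(\varnothing)=0$, and one *evaluation* returns one value $U(S)$. Put $X_i(S)=U(S\cup\{i\})-U(S)$.

Stratum $k$ of player $i$ consists of the $n_k=\binom{n-1}{k}$ subsets of $N\setminus\{i\}$ of size $k$. Let $\phi_{i,k}$ and $\sigma_{i,k}^2$ be the mean and variance of $X_i$ under the uniform distribution on this stratum. The Shapley value is
$$\phi_i=\frac1n\sum_{k=0}^{n-1}\phi_{i,k}.$$

### 3.2 The Oracle Benchmark

Drawing $m_k$ independent samples from stratum $k$ gives variance $n^{-2}\sum_k\sigma_{i,k}^2/m_k$. Write $\sigma^\downarrow_{i,k}=\max_{l\ge k}\sigma_{i,l}$ and define
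$$V_i=\Big(\frac1n\sum_k\sigma_{i,k}\Big)^2,\qquad V_i^\downarrow=\Big(\frac1n\sum_{k\ge1}\sigma^\downarrow_{i,k}\Big)^2,\qquad V_i^{\mathrm u}=\frac1n\sum_k\sigma_{i,k}^2 .$$
Since $\sigma_{i,0}=0$, we have $V_i^\downarrow=V_i$ whenever $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$. A bar denotes an average over players, so $\bar V=\frac1n\sum_iV_i$ and $\bar\sigma_k^2=\frac1n\sum_i\sigma_{i,k}^2$.

**Lemma 3.1** (Wu et al., 2022, Theorem 4.1 and its proof). *Among real allocations with $\sum_km_k=m$, the variance is minimized by $m_k\propto\sigma_{i,k}$, with minimum $V_i/m\le V_i^{\mathrm u}/m$. Sampling $m$ permutations gives variance at least $V_i^{\mathrm u}/m$.*

VRDS spends $2nm$ evaluations on all players. We allow the same budget in expectation.

**Definition 3.1.** A randomized, possibly adaptive estimator is *$m$-feasible* if, on every game, it is unbiased and makes at most $2nm$ evaluations in expectation. It has *ratio* $C$ if, on every game,
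$$\max_i\operatorname{Var}(\hat\phi_i)\le C\max_iV_i/m .$$
It has *total ratio* $C$ if this holds with sums in place of maxima.

## 4 Screened Variance Reduced Data Shapley

### 4.1 Screening the Strata

Let $\Gamma_k$ be the bipartite graph on the set $\mathcal C_k$ of coalitions of size $k$ or $k+1$. It joins $S$ to $S\cup\{i\}$ by an edge of *colour* $i$. Each colour has $n_k$ edges, and a vertex meets at most one edge of each colour. We have
$$|\mathcal C_k|=\frac{n\,n_k}{\omega_k},\qquad\text{where}\qquad\frac1{\omega_k}=\frac1{k+1}+\frac1{n-k}.\tag{1}$$
Note that $\omega_k\le\min\{k+1,(n+1)/4\}$. Let $\nu_k$ be the distribution on $\mathcal C_k$ proportional to degree. It picks one of the two sizes by a fair coin and then a uniform coalition of that size.

The algorithm has the following parameters:

- an integer $2\le d\le(n-1)/2$, which defines the sampled strata $K=\{d,\dots,n-1-d\}$;
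- a number $0<\eta\le1/10$ with $1/\eta$ an integer;
- an integer pilot size $t\ge1$;
- a per-player budget $\lambda>0$ and caps $b_k>0$ for $k\in K$.

For $J\subseteq K$, define the set of allocations
$$\mathcal X_J=\Big\{(x_k)_{k\in J}:\ 0<x_k\le b_k,\ \sum_{k\in J}x_k\le\lambda\Big\}.$$

**Algorithm 1 (screened VRDS).** Compute $\hat\phi_{i,k}=\phi_{i,k}$ exactly for $k\notin K$, using $Q_d=2\sum_{s\le d}\binom ns$ evaluations. Then perform each step below for all $k\in K$. Every draw uses fresh randomness, and $0/0=0$.

**Step 1 (centre).** For each $i$, let $c_{i,k}$ be the mean of $1/\eta$ independent samples of $X_i$ from stratum $k$. For $v\in\mathcal C_k$ put $R_k(v)=U(v)-\sum_{j\in v}c_{j,k}$. The residual of the edge $e=(S,S\cup\{i\})$ is
$$Y_e=X_i(S)-c_{i,k}=R_k(S\cup\{i\})-R_k(S).$$

**Step 2 (set a threshold).** Let $L_k=\lfloor4\omega_k/\eta\rfloor$ and draw $v_0,\dots,v_{L_k}$ from $\nu_k$. Put
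$$r(v)=|R_k(v)-R_k(v_0)|,\qquad\tau_k^2=\sum_{j=1}^{L_k}r(v_j)^2,\qquad H_k=\frac{4n\tau_k^2}{\omega_k}.$$
Call $v$ *flagged* if $r(v)>\tau_k$. Set $\pi(v)=1$ for flagged $v$ and $\pi(v)=r(v)^2/\tau_k^2$ otherwise. An edge is *quiet* if neither endpoint is flagged. Its *owner* is the endpoint with larger $r$, with ties going to the smaller coalition.

**Step 3 (learn the allocation).** Run $t$ trials. In each, evaluate a uniform $v\in\mathcal C_k$. If $v$ is unflagged, then with probability $\pi(v)$ evaluate all its neighbours and record
$$W_i=\frac{n}{\omega_k}\frac{Y_e^2}{\pi(v)}$$
for every edge $e$ that $v$ owns, where $i$ is the colour of $e$. Unrecorded $W_i$ are zero. Put
$$u_{i,k}^2=\frac{H_k+\sum_{\text{trials}}W_i}{t+1}.$$
Let $J=\{k\in K:\tau_k>0\}$. For each $i$, let $(\hat x_{i,k})_{k\in J}$ minimize $\sum_{k\in J}u_{i,k}^2/x_k$ over $\mathcal X_J$. Set $\hat x_{i,k}=0$ for $k\notin J$.

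**Step 4 (estimate).** Run $\lceil nb_k/\omega_k\rceil$ trials. In each, evaluate a uniform $v\in\mathcal C_k$.

- If $v$ is flagged, evaluate all its neighbours. Record $Z_i=(n/\omega_k)Y_e$ for every edge $e$ that $v$ owns, where $i$ is the colour of $e$.
- If $v$ is unflagged and $|v|=k$, evaluate each $v\cup\{i\}$, $i\notin v$, with probability $q_{i,k}=\hat x_{i,k}/b_k$. If the resulting edge $e$ is quiet, record $Z_i=(n/\omega_k)Y_e/q_{i,k}$.

Unrecorded $Z_i$ are zero. Let $\hat\phi_{i,k}$ be $c_{i,k}$ plus the average of $Z_i$ over the trials. Output $\hat\phi_i=\frac1n\sum_k\hat\phi_{i,k}$.

The analysis rests on two lemmas. The first says that inspecting neighbours is cheap, and that the threshold is controlled by variances alone. It takes the place of a tail assumption.

**Lemma 4.1.** *Let $k\in K$, and let $v$ be uniform on $\mathcal C_k$ and independent of Steps 1 and 2. For every game,*
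$$\mathbb E[\deg(v)\pi(v)]\le\eta,\qquad \mathbb EH_k\le\frac{32(1+\eta)(n+1)}{\eta}\,\omega_k\bar\sigma_k^2 .$$

The second bounds the cost of learning an allocation from bounded observations.

**Lemma 4.2.** *Fix $J\subseteq K$ and numbers $H_k>0$. For each $k\in J$, let $W_{k,1},\dots,W_{k,t}$ be i.i.d. in $[0,H_k]$ with mean $\beta_k^2$, independently across $k$. Put $u_k^2=(H_k+\sum_jW_{k,j})/(t+1)$, and let $\hat x$ minimize $\sum_ku_k^2/x_k$ over $\mathcal X_J$. Then, for every fixed $x\in\mathcal X_J$,*
$$\mathbb E\sum_{k\in J}\frac{\beta_k^2}{\hat x_k}\le\sum_{k\in J}\frac{\beta_k^2+H_k/(t+1)}{x_k}.$$

### 4.2 Variance and Sample Complexity Analysis

Each player competes with its own best allocation under the caps.

**Theorem 4.1.** *On every game, Algorithm 1 is unbiased and its expected number of evaluations is at most*
$$(1+\eta)\,n\Big(\lambda+t+\sum_{k\in K}\frac{b_k}{\omega_k}\Big)+Q_d+\frac{4n^2}{\eta}.\tag{2}$$
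*For every player $i$ and every $x\in\mathcal X_K$,*
$$\operatorname{Var}(\hat\phi_i)\le\frac{1+\eta}{n^2}\sum_{k\in K}\frac{\sigma_{i,k}^2+\xi\,\omega_k\bar\sigma_k^2}{x_k},\qquad\xi=\frac{32(n+1)}{\eta(t+1)}.\tag{3}$$

Two choices of caps give our main result. *Flat caps* $b_k=\lambda$ permit every allocation. *Harmonic caps* $b_k=\lambda/k$ permit every non-increasing allocation and cost much less.

**Theorem 4.2.** *Suppose $Q_d\le\eta nm/2$. For $d=3$, this follows from either budget condition below. With parameters that do not depend on the game, Algorithm 1 is $m$-feasible and satisfies the following for every game and every player.*

*(a) If $m\ge40n^3/\eta^4$, flat caps give*
$$\operatorname{Var}(\hat\phi_i)\le(1+6\eta)\Big(\ln\frac nd+\frac12\Big)\frac{V_i+\eta\bar V}{m}.$$

*(b) If $m\ge40n^2/\eta^4$, harmonic caps give*
$$\operatorname{Var}(\hat\phi_i)\le(1+6\eta)\Big(\frac12+\frac7{8d}\Big)\frac{V^\circ_i+\eta\bar V^\circ}{m}$$
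*for both $V^\circ=V^\downarrow$ and $V^\circ=V^{\mathrm u}$.*

Summing or maximizing over players turns the averaged term into a factor $1+\eta$, so no additive error remains. In particular, take $d=3$ and $\eta=10^{-3}$ in (b). If every player's stratum variances are non-increasing for $k\ge1$, then
$$\mathbb E\|\hat\phi-\phi\|_2^2\le\frac45\sum_i\frac{V_i}{m},\qquad\max_i\operatorname{Var}(\hat\phi_i)\le\frac45\max_i\frac{V_i}{m}.$$

**Remark 4.1.** A factor below one is possible because quiet edges share an endpoint, whereas VRDS pays for both endpoints of each edge. An oracle could also share endpoints. The point of (b) is that learning the allocation and guarding against rare events together cost less than this saving. Permutation sampling already shares endpoints, so a comparison with it at equal cost doubles the factor in (b).

Call $\hat\phi_i$ an $(\epsilon,\delta)$-approximation if $\mathbb P(|\hat\phi_i-\phi_i|>\epsilon)\le\delta$.

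**Corollary 4.1.** *Take $d=3$ and $\eta=1/10$, and assume the relevant budget condition of Theorem 4.2. The median of $\lceil8\ln(1/\delta)\rceil$ independent runs is an $(\epsilon,\delta)$-approximation of $\phi_i$ if*
$$m\ge\frac{7(V_i+\bar V)\ln n}{\epsilon^2}\ \text{ with flat caps},\qquad\text{or}\qquad m\ge\frac{6(V_i^\circ+\bar V^\circ)}{\epsilon^2}\ \text{ with harmonic caps}.$$

For comparison, Theorem 4.3 of Wu et al. uses $2(\ln n+1)^2\epsilon^{-2}\ln(2/\delta)$ samples per player and requires bounded contributions.

## 5 Lower Bounds

The logarithm in Theorem 4.2(a) is unavoidable, and so is cooperation among players. Call an estimator *separate* if each $\hat\phi_i$ is computed by its own procedure, which sees only adaptively chosen values of $X_i$ and pays two evaluations for each. VRDS with any per-player adaptive allocation is separate.

**Theorem 5.1.** *Let $D$ be an integer with $1\le D\le n/2$ and $\binom nD\ge2nm$. For any $m$-feasible estimator:*

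*(a) its ratio is at least $\ln\frac n{2D}-\frac12$;*

*(b) its total ratio is at least $\frac12\ln\frac n{2D}-\frac14$;*

*(c) if it is separate, its ratio is at least $\frac n2-D$.*

**Corollary 5.1.** *Fix $c>3$ and let $n\to\infty$ with $40n^3\lceil\ln n\rceil^4\le m\le n^c$. The best ratio of an $m$-feasible estimator is $\ln n+O_c(1)$. The best total ratio lies between $\frac12\ln n-O_c(1)$ and $\ln n+O(1)$.*

Next consider the sample-reuse design of Section 2. Choose a positive distribution $p$ on the sizes $1,\dots,n-1$ and a surrogate $G$. Draw $M=2nm$ independent coalitions, each uniform given a size drawn from $p$, and output
$$\hat\phi=g+\frac1M\sum_{j=1}^M\frac{U(S_j)-G(S_j)}{p_{|S_j|}}\,w(S_j),\qquad w(S)_i=\frac{\mathbf 1[i\in S]}{|S|}-\frac{\mathbf 1[i\notin S]}{n-|S|}.\tag{4}$$
Here $g$ is the deterministic vector that makes (4) unbiased.

**Theorem 5.2.** *For every integer $\ell\ge1$ there is $c_\ell>0$ such that, for all large $n$, some game with $|U|\le1$ has the following property. For every $p$, and every $G$ that is a polynomial of degree at most $\ell$ in the membership indicators on each coalition size, estimator (4) satisfies*
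$$\sum_i\operatorname{Var}(\hat\phi_i)\ge c_\ell\,n^{1/3}\sum_iV_i/m .$$

Thus even choosing the size distribution and a fixed-degree surrogate with full knowledge of the game does not give Theorem 4.2(a).

## 6 Conclusion

Screening removes the need for known variances in the optimal allocation theorem of Wu et al., without adding a tail assumption. It improves on their oracle variance for non-increasing variance profiles and attains the optimal ratio $\ln n+O(1)$ on all games.

The results are theoretical, and we report no experiments. The budget is controlled in expectation. The thresholds on $m$, of order $n^2$ and $n^3$, exceed the $m\ge n$ at which VRDS can run, and their constants are large. Lowering them, closing the factor two in the total ratio, and finding the best ratio for biased estimators remain open.

## Appendix

### Appendix A: Proof of Lemma 4.1

By (1), a uniform vertex satisfies $\mathbb E[\deg(v)f(v)]=2\omega_k\mathbb E_{\nu_k}f$ for every fixed $f$. Whether or not $v$ is flagged,
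$$\pi(v)\le\frac{2r(v)^2}{r(v)^2+\tau_k^2}.$$
Let $v\sim\nu_k$. Given Step 1 and $v_0$, the vertices $v,v_1,\dots,v_{L_k}$ are exchangeable, so the right side has mean at most $2/(L_k+1)$. Since $4\omega_k/(L_k+1)\le\eta$, the first claim follows.

For the second claim we use the spectrum of the Johnson graph, in which two $k$-subsets of $N$ are adjacent if they share $k-1$ elements. Its adjacency matrix $A$ has eigenvalues $(k-j)(n-k-j)-j$ for $0\le j\le\min\{k,n-k\}$, and the one with $j=0$ is simple (Brouwer et al., 1989, Section 9.1).

Let $B$ be the inclusion matrix of $k$-sets in $(k+1)$-sets. Then $BB^\top=(n-k)I+A$ has eigenvalues $(k+1-j)(n-k-j)$. Hence the second largest eigenvalue $\theta$ of the simple random walk on $\Gamma_k$ satisfies
$$\theta^2=\frac{k(n-k-1)}{(k+1)(n-k)},\qquad 2(1-\theta)\ge1-\theta^2=\frac{n}{(n+1)\omega_k}.$$

Let $\rho_{i,k}^2$ be the mean of $Y_e^2$ over the edges of colour $i$. Then
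$$\rho_{i,k}^2=\sigma_{i,k}^2+(c_{i,k}-\phi_{i,k})^2,\qquad\mathbb E\rho_{i,k}^2=(1+\eta)\sigma_{i,k}^2.\tag{5}$$
The walk is reversible with stationary law $\nu_k$, and $Y_e$ is the increment of $R_k$ along $e$. The variational formula for the spectral gap therefore gives
$$\operatorname{Var}_{\nu_k}(R_k)\le\frac{1}{2(1-\theta)}\cdot\frac1n\sum_i\rho_{i,k}^2\le\frac{(n+1)\omega_k}{n}\cdot\frac1n\sum_i\rho_{i,k}^2 .$$
Finally, $\mathbb E[\tau_k^2\mid\text{Step 1}]=2L_k\operatorname{Var}_{\nu_k}(R_k)$. Thus
$$\mathbb EH_k\le\frac{4n}{\omega_k}\cdot\frac{8\omega_k}{\eta}\cdot\frac{(n+1)\omega_k}{n}(1+\eta)\bar\sigma_k^2,$$
which is the second claim. ∎

### Appendix B: Proof of Lemma 4.2

If $\sum_{k\in J}b_k\le\lambda$, then $\hat x_k=b_k\ge x_k$ and the claim is immediate. Otherwise the optimality conditions give
$$\hat x_k=\min\{b_k,u_k/\mu\},$$
where $\mu>0$ is the unique number for which these coordinates sum to $\lambda$.

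Increase $u_k$ and keep the other inputs fixed. Then $\mu$ does not decrease, so no other coordinate of $\hat x$ increases. Hence $\hat x_k$ does not decrease. The quantity $u_k^2/\hat x_k=\max\{u_k^2/b_k,\mu u_k\}$ does not decrease either.

Fix $k$, condition on the other strata, and write $1/\hat x_k=F(u_k^2)$. We have shown that $F(z)$ is non-increasing and $zF(z)$ is non-decreasing for $z>0$. Let $W_{k,0}$ be a further independent copy, and put
$$z=\frac1{t+1}\sum_{j=0}^tW_{k,j}\le u_k^2 .$$
If $z=0$ then $W_{k,0}=0$, so we may set $F(0)=0$. Independence, monotonicity and exchangeability give
$$\beta_k^2\,\mathbb EF(u_k^2)=\mathbb E[W_{k,0}F(u_k^2)]\le\mathbb E[W_{k,0}F(z)]=\mathbb E[zF(z)]\le\mathbb E[u_k^2F(u_k^2)].$$
Remove the conditioning, sum over $k$, and use the optimality of $\hat x$:
$$\mathbb E\sum_k\frac{\beta_k^2}{\hat x_k}\le\mathbb E\sum_k\frac{u_k^2}{\hat x_k}\le\sum_k\frac{\mathbb Eu_k^2}{x_k}.$$
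Since $\mathbb Eu_k^2\le\beta_k^2+H_k/(t+1)$, the lemma follows. ∎

### Appendix C: Proof of Theorem 4.1

**(1) Unbiasedness.** Condition on Steps 1–3. A trial of Step 4 records a given non-quiet edge exactly when it draws the owner, which has probability $1/|\mathcal C_k|$. It records a given quiet edge of colour $i$ with probability $q_{i,k}/|\mathcal C_k|$. If $q_{i,k}=0$, then $\tau_k=0$ and all quiet edges have $Y_e=0$. By (1),
$$\mathbb EZ_i=\frac1{n_k}\sum_{e\text{ of colour }i}Y_e=\phi_{i,k}-c_{i,k}.$$
So $\hat\phi_i$ is conditionally unbiased.

**(2) Variance.** Define
$$\beta_{i,k}^2=\frac1{n_k}\sum_{e\text{ quiet, of colour }i}Y_e^2\le\rho_{i,k}^2 .$$
This vanishes for $k\notin J$. The same inclusion probabilities give
$$\mathbb E[Z_i^2\mid\text{Steps 1–3}]=\frac n{\omega_k}\Big(\rho_{i,k}^2-\beta_{i,k}^2+\frac{\beta_{i,k}^2}{q_{i,k}}\Big).$$
The trials are conditionally independent, and stratum $k$ has at least $nb_k/\omega_k$ of them. Together with conditional unbiasedness, this yields
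$$\operatorname{Var}(\hat\phi_i)\le\frac1{n^2}\,\mathbb E\Big[\sum_{k\in K}\frac{\rho_{i,k}^2-\beta_{i,k}^2}{b_k}+\sum_{k\in J}\frac{\beta_{i,k}^2}{\hat x_{i,k}}\Big].\tag{6}$$

Now condition on Steps 1 and 2 only. An edge is quiet exactly when its owner $v$ is unflagged, and always $|Y_e|\le2r(v)$. Therefore $0\le W_i\le H_k$ in Step 3. Moreover $\mathbb EW_i=\beta_{i,k}^2$ by (1), since an edge whose owner has $\pi(v)=0$ has $Y_e=0$.

Apply Lemma 4.2 to the restriction of $x$ to $J$, and use $1/b_k\le1/x_k$ in the first sum of (6). We obtain
$$\operatorname{Var}(\hat\phi_i)\le\frac1{n^2}\sum_{k\in K}\frac{\mathbb E\rho_{i,k}^2+\mathbb EH_k/(t+1)}{x_k}.$$
Equation (5) and Lemma 4.1 now give (3).

**(3) Cost.** Step 1 uses at most $2n^2/\eta$ evaluations. Step 2 uses at most $n^2/\eta$, because $L_k+1\le(n+2)/\eta$ and $|K|\le n-2$. By Lemma 4.1, Step 3 uses at most $(1+\eta)nt$ in expectation.

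A uniform vertex is the lower endpoint of an edge of colour $i$ with probability $\omega_k/n$. A trial of Step 4 therefore has expected cost at most
$$1+\eta+\frac{\omega_k}{nb_k}\sum_i\mathbb E\hat x_{i,k}.$$
Multiplying by $nb_k/\omega_k$ and summing over $k$ gives at most $(1+\eta)n\sum_kb_k/\omega_k+n\lambda$. Rounding up the numbers of trials adds at most $(n+1)|K|\le n^2$. Adding these costs and $Q_d$ proves (2). ∎

### Appendix D: Proofs of Theorem 4.2 and Corollary 4.1

Put $\kappa=\sum_{k\in K}b_k/(\lambda\omega_k)$, which does not depend on $\lambda$. For flat caps,
$$\kappa=2\sum_{j=d+1}^{n-d}\frac1j\le2\ln\frac nd .$$
For harmonic caps,
$$\kappa=\sum_{k\in K}\Big[\frac1{k(k+1)}+\frac1n\Big(\frac1k+\frac1{n-k}\Big)\Big]\le\frac1d-\frac1{n-d}+\frac1n\Big(\frac1d+2\ln\frac nd\Big)\le\frac{1+2/e}{d}<\frac7{4d},$$
where we used $\ln y\le y/e$. Choose
$$t=\lfloor\eta m\rfloor,\qquad\lambda=\frac{2(1-2\eta)m}{1+\kappa}.$$
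Either budget condition implies $4n^2/\eta\le\eta nm/2$ and $Q_3\le n^3\le\eta nm/2$. Thus (2) is at most $(1+\eta)(2-3\eta)nm+\eta nm\le2nm$. We also have
$$\xi\le\frac{40n}{\eta^2m},\qquad\frac{(1+\eta)^2}{\lambda}\le(1+6\eta)\frac{1+\kappa}{2m}.\tag{7}$$

Fix $i$. For $k\ge1$, let $f_k=\sigma_{i,k}$ in case (a) and $f_k=\sigma_{i,k}^\downarrow$ in case (b). Use the comparison allocation
$$x_k=\frac{\lambda}{1+\eta}\Big(\frac{f_k}{\sum_{l\ge1}f_l}+\frac\eta n\Big).$$
Its coordinates are positive and sum to at most $\lambda$. In case (b), $kf_k\le\sum_lf_l$ gives $x_k\le\lambda/k$. So $x\in\mathcal X_K$ in both cases, and (3) gives
$$\operatorname{Var}(\hat\phi_i)\le\frac{(1+\eta)^2}{\lambda}\Big[\Big(\frac1n\sum_{k\ge1}f_k\Big)^2+\frac{40}{\eta^3m}\sum_{k\in K}\omega_k\bar\sigma_k^2\Big].\tag{8}$$

In case (a), $\omega_k\le n$ and $\sum_k\sigma_{j,k}^2\le n^2V_j$ for every $j$. The second term in the bracket is therefore at most $\eta\bar V$.

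In case (b), $\omega_k\le k+1\le2k-1$ on $K$. Since $\sigma_{j,k}^\downarrow$ is non-increasing,
$$\sum_{k\in K}\omega_k\sigma_{j,k}^2\le\sum_{k\ge1}(2k-1)(\sigma^\downarrow_{j,k})^2\le\Big(\sum_{k\ge1}\sigma_{j,k}^\downarrow\Big)^2=n^2V_j^\downarrow .$$
So that term is at most $\eta\bar V^\downarrow$. Equations (7) and (8) prove (a), and (b) for $V^\downarrow$.

For $V^{\mathrm u}$, take $x_k=\lambda/n\le\lambda/k$ in (3), and use $\xi\omega_k\le\eta$ and (7). This proves the theorem.

In Corollary 4.1, each run has variance at most $\epsilon^2/4$. By Chebyshev's inequality, it errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of $R$ runs do so is at most $e^{-R/8}$. ∎

### Appendix E: Proofs of Theorem 5.1 and Corollary 5.1

Suppose the ratio in question is a finite number $C$. On the zero game all $V_i$ vanish, so the estimator outputs zero almost surely. Let $P(T)$ be the probability that it evaluates $T$ on this game. Then $\sum_TP(T)\le2nm$.

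Fix $T$ of size $s$ with $D\le s\le n-D$, and consider the game $U_T(S)=\mathbf 1[S=T]$. Its Shapley values are
$$\phi_i=\frac1{s\binom ns}\quad(i\in T),\qquad\phi_i=-\frac1{(n-s)\binom ns}\quad(i\notin T).$$
Each player has exactly one nonzero marginal contribution. If it lies in stratum $k$, then $\sigma_{i,k}^2\le1/n_k=n|\phi_i|$. Hence $V_i\le|\phi_i|/n$. Put
$$h=\min\{s,n-s\},\qquad z=\max_i|\phi_i|=\frac1{h\binom ns}.$$
The assumption on $D$ gives $nmz\le1/2$.

Run the estimator on the zero game and on $U_T$ with the same randomness. The runs agree until $T$ is evaluated, so the output on $U_T$ is zero outside an event of probability $P(T)$. Unbiasedness and the Cauchy–Schwarz inequality give $P(T)>0$ and
$$\operatorname{Var}(\hat\phi_i)\ge\phi_i^2\big(1/P(T)-1\big).\tag{9}$$

**(a)** By (9), $z^2(1/P(T)-1)\le Cz/(nm)$. Therefore
$$P(T)\ge\frac{nmz}{C+1/2}.\tag{10}$$
Summing over $T$ gives
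$$2\Big(C+\frac12\Big)\ge\sum_{s=D}^{n-D}\frac1{\min\{s,n-s\}}\ge2\ln\frac n{2D}.$$

**(b)** We have $\|\phi\|_1=2/\binom ns$ and $\|\phi\|_2^2\ge hz^2=z/\binom ns$. Summing (9) over players gives $z(1/P(T)-1)\le2C/(nm)$. Thus (10) holds with $2C$ in place of $C$, and the same summation applies.

**(c)** Let $P_i(T)$ be the probability that, on the zero game, procedure $i$ reads the marginal contribution with $T$ as an endpoint. The budget gives $\sum_{i,T}P_i(T)\le2nm$. The argument for (10) applies to $P_i(T)$ for every player with $|\phi_i|=z$, and there are at least $h$ such players. Each size $s$ therefore contributes at least $nm/(C+1/2)$ to this sum. Hence $2C+1\ge n-2D+1$.

For Corollary 5.1, apply Theorem 4.2(a) with $d=3$ and $\eta=1/\lceil\ln n\rceil$, and Theorem 5.1 with $D=\lceil c\rceil+2$. ∎

### Appendix F: Proof of Theorem 5.2

Implicit constants in this proof depend only on $\ell$. Let $\mathbb E_s$ denote the average over coalitions of size $s$.

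Put $I=\lfloor n^{1/3}\rfloor$ and divide $[n/4,3n/4]$ into $I$ equal intervals. Let $h_j$ be the symmetric tent function of height one supported on the $j$th interval. Assign to each $j$ its own $\ell+1$ pairs of players $(a_{j,l},a'_{j,l})$, with all these players distinct. Define
$$\chi_j(S)=\prod_{l=1}^{\ell+1}\big(\mathbf 1[a_{j,l}\in S]-\mathbf 1[a'_{j,l}\in S]\big),\qquad U(S)=\sum_{j=1}^Ih_j(|S|)\chi_j(S).$$
At most one tent is nonzero at each size, so $|U|\le1$.

A monomial of degree at most $\ell$ misses some pair of $\chi_j$. Swapping that pair preserves the monomial and the coalition size, and changes the sign of $\chi_j$. Thus $\mathbb E_s[UG]=0$. Since $w$ is affine on each size, also $\mathbb E_s[Uw]=0$.

The norm $\|w(S)\|_2^2=1/s+1/(n-s)\ge4/n$ depends only on $s=|S|$. Hence the cross term between $U$ and $G$ vanishes in the total variance of (4), and
$$\sum_i\operatorname{Var}(\hat\phi_i)\ge\frac4{nM}\sum_s\frac{\mathbb E_sU^2}{p_s}\ge\frac4{nM}\Big(\sum_s\sqrt{\mathbb E_sU^2}\Big)^2=\Omega(1/m).$$
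The last step uses $\mathbb E_s\chi_j^2=\Omega(1)$ for $n/4\le s\le3n/4$, and $\sum_{j,s}h_j(s)=\Omega(n)$.

For $|S|=k$ and $i\notin S$,
$$|X_i(S)|\le\sum_j|h_j(k+1)-h_j(k)|+\sum_jh_j(k)\,\mathbf 1[i\text{ occurs in }\chi_j].$$
So $\sum_k\sigma_{i,k}\le2I+n/I$ for the $2(\ell+1)I$ assigned players, and $\sum_k\sigma_{i,k}\le2I$ for the others. Consequently
$$\sum_iV_i=O\big(n^{-2}(nI^2+n^2/I)\big)=O(n^{-1/3}).$$
Comparing the two bounds proves the theorem. ∎
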